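# The Statistical Price of Breakpoints in Robust Workforce Management

Claude

*Autonomous unpublished manuscript*

We determine, up to absolute constants, the best worst-case out-of-sample guarantee for the robust satisficing model of crowdsourced delivery due to Cheng, Sim, and Zhao (2025). Such a guarantee bounds the target shortfall per period by a radius times the optimal fragility. The known radii either decay at a dimension-dependent rate or never fall below $\mu$, the mean distance between two independent scenarios. Consider $\Omega$ independent samples, $N$ prices, at most $L$ breakpoints and $\bar z$ jobs per period, and reserve couriers at the highest price. For $\delta\le 1/10$ and $\mu\Omega\ge400\log(1/\delta)$, we show that the optimal radius at confidence $1-\delta$ has order

$$\min\left\{\mu,\sqrt{\frac{\mu\log(S/\delta)}{\Omega}}\right\},\qquad S=\min\left\{L,\ N,\ 1+\frac{\log\bar z}{\log(2+\mu\Omega)}\right\}.$$

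We also show that the offset $\mu$ cannot be lowered, at any sample size, in a guarantee that ignores the size of the instance. In our example, the empirical model and the basic robust model always meet the target, whereas the model with additional breakpoints misses it with probability arbitrarily close to one. The examples use prices that cluster near the highest price, together with all-or-nothing contracts or non-contiguous shifts.

*Key words*: crowdsourced delivery, robust satisficing, reduced information, finite-sample guarantees, lower bounds

## 1. Introduction

A crowdsourced delivery platform commits to its contracted couriers before it sees the orders or the bids of ad-hoc couriers. It must base this commitment on a short history, so a plan that meets a cost target on past data may miss it in operation. The planner needs to know how large the miss can be.

Cheng et al. (2025) address this problem with a robust satisficing model. They summarize each period's bids by the price histograms of optimal assignments at several staffing levels, called breakpoints. Their model then minimizes a fragility measure, choosing both the plan and the weights that the breakpoints receive in a Wasserstein metric. Their Theorem 6 gives two guarantees on the shortfall relative to the fragility. The first deteriorates with the dimension: with the five prices, eight periods, and two breakpoints of their simulation, its radius decays as $\Omega^{-1/80}$. The second is independent of the number of breakpoints, which they offer as a reason to add more. However, its radius never falls below a constant offset $\mu$.

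The offset comes from coupling the sample and the population independently, so it may look like an artifact of the proof. We show that it is exactly the right offset for instances of unrestricted size. We also determine how much it can be improved at any given size.

### Literature review

Robust satisficing was introduced by Long et al. (2023). Its guarantees are commonly derived from the Wasserstein concentration bound of Fournier and Guillin (2015), following the approach of Mohajerin Esfahani and Kuhn (2018) to robust optimization. Li et al. (2024) take this route and obtain dimension-dependent rates. Li et al. (2026) obtain statistical errors of order $\Omega^{-1/2}$. Their error is an additive term, governed by the range and uniform entropy of the loss class, and it does not shrink with the fragility.

For Wasserstein robust optimization with a fixed transport cost, Gao (2023), Azizian et al. (2023), and Le and Malick (2024) justify radii of order $\Omega^{-1/2}$. From the last two papers we borrow the step of dividing the dual envelope by its multiplier and bounding the resulting empirical process. The constant of Le and Malick depends on the entropy of the losses and on a distribution-dependent lower bound for the multiplier. In our setting the multiplier is the fragility, which can be arbitrarily small, and the metric is itself selected from the data. Our lower bounds exploit these two features. They are a form of the optimizer's curse (Smith and Winkler 2006) in which the selection runs over geometric scales, as in the law of the iterated logarithm.

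### Our contributions

All results assume independent samples and a reserve courier at the highest price for every job.

1. We prove a guarantee that holds for all targets at once and for every set of feasible plans (Theorem 1). Its radius is independent of the number of periods and shifts. The size of the instance enters only through $\sqrt{\log S}$, with $S$ as in the abstract.
2. We show that the offset $\mu$ is optimal among size-independent guarantees, including its constant factor (Theorem 2). The example uses single payment value bidding, under which the basic reduced information is already exact. Adding breakpoints nevertheless turns certain attainment into nearly certain failure.
3. We prove that Theorem 1 is optimal up to an absolute constant, jointly in all parameters, when $\delta\le1/10$ and $\mu\Omega\ge400\log(1/\delta)$ (Theorem 3). The worst case is taken over prices, distributions, and sets of feasible plans.

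**Notation.** We write $[n]=\{1,\dots,n\}$ and $y^+=\max\{y,0\}$. Logarithms are natural. The symbols $\mathbb E$ and $\hat{\mathbb E}$ denote population and sample averages. The letters $c,C$ denote positive absolute constants that may change between occurrences. Proofs are collected in Appendix A.

## 2. Workforce management with reduced information

We recall the model of Cheng et al. (2025).

### Problem description

A plan $\boldsymbol x\in\mathcal X\subseteq\mathbb Z_+^I$ staffs $I$ shifts at cost $\boldsymbol w^\top\boldsymbol x$. It provides $\boldsymbol a_t^\top\boldsymbol x$ contracted couriers in period $t\in[T]$, where $\boldsymbol a_t\in\{0,1\}^I$. At most $\bar z_t$ jobs arrive in that period, and each courier performs at most one. The bidding set $\mathcal B_t$ records which ad-hoc courier offers to do which job at which of the prices $0<p_1\le\dots\le p_N$.

**Assumption 1.** *Every job has its own reserve courier, who bids $p_N$ for that job only.*

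These are the dummy couriers with which Cheng et al. ensure feasibility. For a bidding set $\mathcal B$ with $J$ jobs, let $f(u,\mathcal B)$ be the minimum cost of assigning $(J-u)^+$ jobs to ad-hoc couriers, interpolated linearly between integers. As the value of a network flow problem, it is convex and nonincreasing in $u$. The true cost of a plan is

$$Z(\boldsymbol x)=\boldsymbol w^\top\boldsymbol x+\mathbb E\sum_{t\in[T]}f(\boldsymbol a_t^\top\boldsymbol x,\mathcal B_t).$$

The planner observes $\Omega$ independent copies of the scenario $(\mathcal B_1,\dots,\mathcal B_T)$. Periods within a scenario may be dependent. The *empirical model* minimizes the same expression with $\hat{\mathbb E}$ in place of $\mathbb E$.

### Robust satisficing model

Period $t$ has integer breakpoints $0=u_{t1}<\dots<u_{tL_t}<\bar z_t$. Put $\bar z_{t\ell}=\bar z_t-u_{t\ell}$. The vector $\boldsymbol z_t^\ell(\mathcal B)$ counts the accepted bids at each price in an optimal assignment for $f(u_{t\ell},\mathcal B)$, with ties broken by a fixed rule. It lies in

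$$\mathcal Z_t^\ell=\{\boldsymbol z\in\mathbb R_+^N:\boldsymbol 1^\top\boldsymbol z\le\bar z_{t\ell}\}.$$

Let $\hat{\mathbb P}$ be the empirical distribution of these vectors on $\mathcal Z=\prod_{t,\ell}\mathcal Z_t^\ell$. Let $\Delta_{\boldsymbol\gamma}$ be the optimal transport distance with ground cost $\sum_{t,\ell}\gamma_{t\ell}\|\boldsymbol z_t^\ell-\boldsymbol\xi_t^\ell\|_\infty/\bar z_{t\ell}$, and let

$$h(\gamma,\eta,\boldsymbol z)=\min\{\boldsymbol p^\top\boldsymbol y:\ \boldsymbol 1^\top\boldsymbol y\ge\gamma\boldsymbol 1^\top\boldsymbol z-\eta,\ \boldsymbol 0\le\boldsymbol y\le\gamma\boldsymbol z\}.$$

For a target $\tau$, the generalized robust satisficing model is

$$\begin{aligned}\kappa_\tau=\min\ &k\\ \text{s.t. }&\boldsymbol w^\top\boldsymbol x+\mathbb E_{\mathbb P}\sum_{t,\ell}h(\gamma_{t\ell},\eta_{t\ell}-u_{t\ell}\gamma_{t\ell},\boldsymbol z_t^\ell)\le\tau+k\Delta_{\boldsymbol\gamma}(\mathbb P,\hat{\mathbb P})\quad\text{for all }\mathbb P\text{ on }\mathcal Z,\\&\boldsymbol 1^\top\boldsymbol\eta_t=\boldsymbol a_t^\top\boldsymbol x,\quad\boldsymbol 1^\top\boldsymbol\gamma_t=1,\quad\boldsymbol\eta_t,\boldsymbol\gamma_t\ge\boldsymbol 0\quad\text{for all }t,\\&\boldsymbol x\in\mathcal X,\quad k\ge0.\end{aligned}\tag{1}$$

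The value $\kappa_\tau$ is the *fragility*. The *basic model* keeps only the breakpoint $u_{t1}=0$ in each period.

Define the pseudometric

$$d_t(\mathcal B,\mathcal B')=\max_{\ell}\frac{\|\boldsymbol z_t^\ell(\mathcal B)-\boldsymbol z_t^\ell(\mathcal B')\|_\infty}{\bar z_{t\ell}}\le1.$$

The *dispersion* of an instance is $\frac1T\sum_t\mathbb E\,d_t(\mathcal B_t,\mathcal B'_t)$, computed for two independent scenarios. Throughout, $\mu\in(0,1]$ is an upper bound on it. The second guarantee of Cheng et al. states that an optimal solution of (1) satisfies

$$\Pr[Z(\boldsymbol x)>\tau+Tr\kappa_\tau]\le\exp\left(-2\Omega(r-\mu)^2\right)\qquad\text{for }r\in[\mu,1].\tag{2}$$

## 3. An improved confidence guarantee

### Savings and robust savings

Fix a period and drop its index. We measure costs by their savings relative to the highest price. Call $p_N-p_n$ the *discount* of price $p_n$. For $m\in(0,\bar z]$, the average saving on $m$ uncovered job slots is

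$$v(m,\mathcal B)=p_N-f(\bar z-m,\mathcal B)/m.$$

A vector $\boldsymbol z\in\mathcal Z^\ell$ describes $\bar z_\ell$ divisible slots. Of these, $z_n$ have discount $p_N-p_n$, and the remaining $\bar z_\ell-\boldsymbol 1^\top\boldsymbol z$ are empty and have discount $p_N$. For $m\in(0,\bar z_\ell]$, let $v_\ell(m,\boldsymbol z)$ be the average of the $m$ largest discounts. For $s>0$, define the normalized robust saving

$$\psi_{\ell,m,s}(\mathcal B)=\min_{\boldsymbol\xi\in\mathcal Z^\ell}\left\{\frac{v_\ell(m,\boldsymbol\xi)}s+\frac{\|\boldsymbol\xi-\boldsymbol z^\ell(\mathcal B)\|_\infty}{\bar z_\ell}\right\}.$$

The largest amount by which the sample overstates the savings in period $t$ is

$$R_t=\sup_{\ell,m,s}\left(\hat{\mathbb E}\,\psi_{\ell,m,s}-\mathbb E\,v(m,\mathcal B_t)/s\right)^+.$$

**Proposition 1.** *Suppose that $(\boldsymbol x,\boldsymbol\gamma,\boldsymbol\eta,k)$ satisfies the last two lines of (1). For $\gamma_{t\ell}>0$, put $m_{t\ell}=(\bar z_t-\eta_{t\ell}/\gamma_{t\ell})^+$. The solution is feasible if and only if $\eta_{t\ell}\ge u_{t\ell}\gamma_{t\ell}$ for all $t,\ell$ and*

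$$\boldsymbol w^\top\boldsymbol x+\sum_{t,\ell:\,\gamma_{t\ell}>0}\gamma_{t\ell}\left(p_Nm_{t\ell}-k\,\hat{\mathbb E}\,\psi_{\ell,m_{t\ell},k/m_{t\ell}}(\mathcal B_t)\right)\le\tau,\tag{3}$$

*where $\psi$ is read as zero if $km_{t\ell}=0$. Every feasible solution has empirical cost at most $\tau$ and satisfies $Z(\boldsymbol x)\le\tau+k\sum_tR_t$.*

### Statistical guarantee

Suppose that $L_t\le L$ and $\bar z_t\le\bar z$ in every period, and define

$$S=\min\left\{L,\ N,\ 1+\frac{\log\bar z}{\log(2+\mu\Omega)}\right\}.\tag{4}$$

**Theorem 1.** *Under Assumption 1, for any $\delta\in(0,1/10]$, the following holds with probability at least $1-\delta$. For every target $\tau$, every feasible solution of (1) satisfies $Z(\boldsymbol x)\le\tau+Trk$, where*

$$r=C\left(\min\left\{\mu,\sqrt{\frac{\mu\log(S/\delta)}\Omega}\right\}+\frac{\log(1/\delta)}\Omega\right).$$

The proof bounds the functions $\psi$ by a small number of totally ordered families. It does so in three ways, one for each term in (4). The third uses the conservatism of the model: deep discounts on a small share of the jobs count in the true savings, but the robust model gives them little credit.

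**Remark 1.** The size of the instance costs only a constant factor if $L$ is bounded, if $N$ is bounded, or if $\bar z$ is at most a fixed power of $2+\mu\Omega$. In particular, the basic model has radius $O(\Omega^{-1/2})$ at fixed confidence, uniformly over all price lists.

**Remark 2.** The target may be chosen by cross-validation. The breakpoints may also depend on the sample, as in the setting G2 of Cheng et al. To cover this case, apply Theorem 1 to the set of all candidate breakpoints, with $\mu$ computed for that set. A solution that uses a subset remains feasible when the other breakpoints receive zero weight.

## 4. Limits of the confidence guarantee

### A family of instances

Fix integers $H\ge1$, $A\ge3$, and $n^*\in[\Omega]$, and probabilities $\alpha,q\in(0,1]$. Fix $\beta\in(0,1-A^{-2}]$ such that $\beta A^2$ is an integer. Put

$$m_0=0,\qquad m_i=A^{2i},\qquad p_i=1-A^{-i}\quad(i\in[H+1]),\qquad p_{H+2}=1.$$

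Every period has exactly $\bar z=m_{H+1}$ jobs, and all $T$ periods of a scenario have the same bidding set.

**Bids.** With probability $1-\alpha$, only the reserve couriers bid. Otherwise the scenario is *active*. An active scenario has independent flags $\zeta_1,\dots,\zeta_H\in\{0,1\}$, each of mean $q$. It also has $\bar z$ further couriers, each of whom bids one price for all jobs:

- For $i\in[H]$, couriers $m_{i-1}+1,\dots,m_i$ bid $p_{i+1}$, except that the first $\beta m_i$ of them bid $p_i$ if $\zeta_i=1$.
- Couriers $m_H+1,\dots,\bar z$ bid $p_{H+1}$.

All flags are zero in an inactive scenario.

**Plans.** Let $\theta=\beta n^*/\Omega$ and $\tau_0=\bar z-A^{H+1}/2$. The target is $\tau=T\tau_0$. The platform either hires nobody or signs one of $H$ contracts. Contract $i$ places $\bar z-m_i$ couriers on a shift of its own, covering all periods, for a fee of $\tau_0-m_i+\theta A^i>0$ per period. The breakpoints are the $H+1$ available staffing levels.

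Call level $i$ *lucky* if $\zeta_i=1$ in at least $n^*$ samples.

**Proposition 2.** *Suppose that some level is lucky and fewer than $\beta A/3$ samples are active. Then (1) has an optimal solution. Every optimal solution signs a contract $j$ for which*

$$\kappa_\tau\le A^j\qquad\text{and}\qquad Z(\boldsymbol x)-\tau\ge T\rho A^j,\qquad\text{where }\rho=\theta-\alpha\beta q-3\alpha/A.$$

The savings under contract $i$ are dominated by the flag $\zeta_i$. Earlier levels involve too few couriers, and later levels offer discounts that are too small. The sample therefore has $H$ nearly separate chances to mislead the planner. The metric at breakpoint $\bar z-m_i$ is normalized by $m_i$, so a lucky contract also appears less fragile than hiring nobody.

### Optimality of the offset

**Theorem 2.** *For every $\Omega\ge1$, $\mu\in(0,1]$, and $\varepsilon\in(0,\mu)$, there is an instance with single payment value bidding, dispersion at most $\mu$, and a fixed target $\tau$ such that:*

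1. *For every sample, (1) is feasible, and both the empirical model and the basic model return plans with $Z(\boldsymbol x)<\tau$.*
2. *With probability at least $1-\varepsilon$, every optimal solution of (1) has $Z(\boldsymbol x)>\tau+(\mu-\varepsilon)T\kappa_\tau$.*

*The instance can be taken with $T=1$ and a finite set $\mathcal X$. It can also be taken with $\mathcal X=\mathbb Z_+^I$, if $T$ may be large and shifts may be non-contiguous.*

Letting $\varepsilon$ tend to zero shows that (2) becomes false if $\mu$ is replaced by any smaller number, even one that depends on $\Omega$.

### The optimal radius

Fix $T,L,N,\bar z,\mu,\Omega,\delta$. Consider all $T$-period instances that satisfy Assumption 1 and have at most $N$ prices, $L_t\le L$, $\bar z_t\le\bar z$, and dispersion at most $\mu$. Let $r^*$ be the infimum of the $r\ge0$ such that, for every such instance and every fixed target $\tau$,

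$$\Pr\left[\text{(1) has an optimal solution with }Z(\boldsymbol x)>\tau+Tr\kappa_\tau\right]\le\delta.$$

**Theorem 3.** *If $\delta\le1/10$ and $\mu\Omega\ge400\log(1/\delta)$, then, with $S$ as in (4),*

$$c\min\left\{\mu,\sqrt{\frac{\mu\log(S/\delta)}\Omega}\right\}\ \le\ r^*\ \le\ C\min\left\{\mu,\sqrt{\frac{\mu\log(S/\delta)}\Omega}\right\}.$$

Thus none of the three terms in (4) can be improved in a way that changes the order of the radius. At fixed confidence, the radius stays of order $\mu$ as $\mu\Omega$ grows exactly when $\log S$ is at least of order $\mu\Omega$. This requires exponentially many prices and breakpoints, and doubly exponentially many jobs.

## 5. Conclusion

The offset in the guarantee of Cheng et al. (2025) is optimal when the size of the instance is unrestricted. For a given size, breakpoints increase the worst-case radius by a factor of order at most $\sqrt{1+\log S}$, and this order is attained until the radius reaches $\mu$. Our results therefore support the use of many breakpoints at realistic scales.

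We have not optimized the constants, so Theorem 1 gives a rate and not a numerical certificate. The shortfalls in Theorem 2 are large relative to the fragility but small relative to the total cost. We do not know whether the factor involving $S$ is necessary when the shifts are contiguous and $\mathcal X=\mathbb Z_+^I$.

## References

Azizian W, Iutzeler F, Malick J (2023) Exact generalization guarantees for (regularized) Wasserstein distributionally robust models. *Advances in Neural Information Processing Systems* 36.

Bousquet O (2002) A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique* 334(6):495–500.

Cheng C, Sim M, Zhao Y (2025) Robust workforce management with crowdsourced delivery. *Operations Research*, doi:10.1287/opre.2023.0125.

Fournier N, Guillin A (2015) On the rate of convergence in Wasserstein distance of the empirical measure. *Probability Theory and Related Fields* 162(3):707–738.

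Gao R (2023) Finite-sample guarantees for Wasserstein distributionally robust optimization: Breaking the curse of dimensionality. *Operations Research* 71(6):2291–2306.

Hassin R, Rubinstein S (2002) Robust matchings. *SIAM Journal on Discrete Mathematics* 15(4):530–537.

Le T, Malick J (2024) Universal generalization guarantees for Wasserstein distributionally robust models. arXiv:2402.11981.

Li Z, Mao X, Xu Y, Zhan R (2026) Statistical properties of robust learning under distributional shifts. arXiv:2608.13133.

Li Z, Xu Y, Zhan R (2024) Statistical properties of robust satisficing. arXiv:2405.20451.

Long DZ, Sim M, Zhou M (2023) Robust satisficing. *Operations Research* 71(1):61–82.

Mohajerin Esfahani P, Kuhn D (2018) Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations. *Mathematical Programming* 171(1):115–166.

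Slud EV (1977) Distribution inequalities for the binomial law. *Annals of Probability* 5(3):404–412.

Smith JE, Winkler RL (2006) The optimizer's curse: Skepticism and postdecision surprise in decision analysis. *Management Science* 52(3):311–322.

van der Vaart AW, Wellner JA (1996) *Weak Convergence and Empirical Processes* (Springer).

## Appendix A. Proofs

When working in one period, we drop $t$ and write $v(m)$ for $v(m,\cdot)$. We identify bidding sets that have the same function $f$ and the same vectors $\boldsymbol z^\ell$. The sample space is then finite, so no measurability issues arise.

To *raise $y$ slots* of a vector in $\mathcal Z^\ell$ means to give price $p_N$ to the $y$ slots with the largest discounts. The result lies in $\mathcal Z^\ell$, and no coordinate changes by more than $y$.

### A.1 Proof of Proposition 1

**Lemma 1.**

*(a) The functions $v$ and $v_\ell$ are nonnegative and nonincreasing in $m$, while $mv$ and $mv_\ell$ are nondecreasing. Also, $v(m)=v(1)$ for $m\le1$.*

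*(b) For $m\le\bar z_\ell$, we have $v(m,\mathcal B)/2\le v_\ell(m,\boldsymbol z^\ell(\mathcal B))\le v(m,\mathcal B)$.*

*(c) The function $\psi_{\ell,m,s}$ is 1-Lipschitz for $d$, and $0\le\psi_{\ell,m,s}\le\min\{1,v(m)/s\}$.*

*Proof.* Pad $\mathcal B$ to $\bar z$ jobs by adding fictitious jobs, each with its own courier at price zero. For integer $m$, the quantity $mv(m)$ is the maximum total discount of a matching with $m$ edges. By Assumption 1, any smaller matching extends to $m$ edges, so it is also the maximum over matchings with at most $m$ edges. Thus $mv(m)$ is nondecreasing. It is also concave, zero at zero, and linear between integers. This proves (a) for $v$, and the claims for $v_\ell$ follow from its definition.

The slots of $\boldsymbol z^\ell(\mathcal B)$ correspond to a maximum-discount matching $M$ with $\bar z_\ell$ edges. By linear interpolation, it suffices to prove (b) for integer $m$. The best $m$ edges of $M$ form a matching, which gives the upper bound.

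For the lower bound we use an exchange argument familiar from robust matchings (Hassin and Rubinstein 2002). Let $M'$ be an optimal matching with $m$ edges. Delete from $M$ all edges that meet $M'$, and further edges if necessary, so that between $m$ and $2m$ edges are deleted. Adding $M'$ gives a matching with at most $\bar z_\ell$ edges. Since $M$ is optimal, $mv(m)$ is at most the deleted discount, which is at most $2mv_\ell(m,\boldsymbol z^\ell)$.

In (c), the Lipschitz property follows from the triangle inequality. The upper bounds follow by choosing $\boldsymbol\xi=(0,\dots,0,\bar z_\ell)$ and $\boldsymbol\xi=\boldsymbol z^\ell(\mathcal B)$. ∎

Condition a transport plan on its sample point, as in the proof of Theorem 5 of Cheng et al. Since $\mathcal Z$ is a product, the first constraint of (1) is equivalent to

$$\boldsymbol w^\top\boldsymbol x+\sum_{t,\ell}\hat{\mathbb E}\sup_{\boldsymbol\xi\in\mathcal Z_t^\ell}\left\{h(\gamma_{t\ell},\eta_{t\ell}-u_{t\ell}\gamma_{t\ell},\boldsymbol\xi)-\frac{k\gamma_{t\ell}}{\bar z_{t\ell}}\|\boldsymbol\xi-\boldsymbol z_t^\ell\|_\infty\right\}\le\tau.$$

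A term is infinite if $\eta_{t\ell}<u_{t\ell}\gamma_{t\ell}$. Otherwise it vanishes when $\gamma_{t\ell}=0$ or $m_{t\ell}=0$. In the remaining case, $h=\gamma_{t\ell}m_{t\ell}(p_N-v_\ell(m_{t\ell},\boldsymbol\xi))$. This gives (3).

Convexity and monotonicity of $f$ give

$$f(\boldsymbol a_t^\top\boldsymbol x,\mathcal B_t)\le\sum_{\ell}\gamma_{t\ell}\,m_{t\ell}\left(p_N-v(m_{t\ell},\mathcal B_t)\right),\tag{5}$$

where the sum runs over the terms with $\gamma_{t\ell}>0$ and $m_{t\ell}>0$. By Lemma 1(c), $k\psi_{\ell,m,k/m}\le mv(m)$. Averaging (5) over the sample and using (3) therefore bounds the empirical cost by $\tau$. Taking the population average of (5) and subtracting (3) gives $Z(\boldsymbol x)-\tau\le k\sum_tR_t$. This includes the case $k=0$, because $v\ge0$. ∎

### A.2 Proof of Theorem 1

Fix a period and put $\nu=\max\{\mu,\mathbb E\,d(\mathcal B,\mathcal B')\}$. For $K,y\ge1$, let

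$$b_K(y)=\sqrt{\nu(y+\log K)/\Omega}+y/\Omega.$$

A *chain* is a family of $[0,1]$-valued functions that is totally ordered pointwise. A class $\mathcal F$ of 1-Lipschitz, $[0,1]$-valued functions is *$K$-simple* if, for every $\varepsilon\in(0,1]$, there are at most $K\varepsilon^{-2}$ chains with the following properties:

- Each chain has an exceptional event, possibly empty, of probability at most $\varepsilon\nu$.
- Each $\varphi\in\mathcal F$ is within $\varepsilon$ of a member of some chain, everywhere outside that chain's exceptional event.

Write $Y_{\mathcal F}=\sup_{\varphi\in\mathcal F}|\hat{\mathbb E}\varphi-\mathbb E\varphi|$.

**Lemma 2.** *If $\mathcal F$ is $K$-simple, then $\Pr[Y_{\mathcal F}>Cb_K(y)]\le e^{-y}$ for all $y\ge1$.*

*Proof.* Choose $\mathcal B_0$ such that $F=d(\cdot,\mathcal B_0)$ has mean at most $\nu$. The functions $\varphi^\circ=\varphi-\varphi(\mathcal B_0)$ have the same deviations as the functions $\varphi$. They satisfy $|\varphi^\circ|\le F\le1$, so $\operatorname{Var}\varphi\le\mathbb EF^2\le\nu$.

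Fix $\varepsilon$ and let $G=\{F>\varepsilon\}$, an event of probability at most $\nu/\varepsilon$. Assign to each $\varphi$ an approximating chain member $g$. Group the functions $\varphi$ by their chain, by $\lfloor\varphi(\mathcal B_0)/\varepsilon\rfloor$, and by $\lfloor\mathbb E[g1_G]/(\varepsilon\nu)\rfloor$. There are at most $4K\varepsilon^{-5}$ groups.

Within a group, let $g^-$ and $g^+$ be the pointwise infimum and supremum of the assigned chain members. These members are totally ordered, so $\mathbb E[(g^+-g^-)1_G]\le\varepsilon\nu$. The functions $\varphi^\circ$ of the group lie in a bracket whose width $W$ is at most $2F$ everywhere, and at most $g^+-g^-+3\varepsilon$ outside the exceptional event $E$. Considering $E$, $G\setminus E$, and the complement of $G$ separately gives

$$W^2\le4\cdot1_E+2(g^+-g^-)1_G+6\varepsilon F.$$

Hence $\mathbb EW^2\le12\varepsilon\nu$.

Let $\mathcal N(a)$ be the number of brackets of $L^2$ width $a$ needed to cover the functions $\varphi^\circ$. We have shown that $\mathcal N(a)\le4K(12\nu/a^2)^5$ for $a\le\sqrt\nu$. The bracketing maximal inequality (van der Vaart and Wellner 1996, Theorem 2.14.2) states that

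$$\mathbb EY_{\mathcal F}\le\frac C{\sqrt\Omega}\int_0^{\|F\|_2}\sqrt{1+\log\mathcal N(a)}\,da.$$

The right side is at most $C\sqrt{\nu(1+\log K)/\Omega}$. For $[0,1]$-valued functions of variance at most $\nu$, the inequality of Bousquet (2002) gives

$$\Pr\left[Y_{\mathcal F}>2\mathbb EY_{\mathcal F}+\sqrt{2\nu y/\Omega}+2y/\Omega\right]\le e^{-y}.$$

The lemma follows. ∎

For a $[0,1]$-valued function $g$, let

$$g^\flat(\mathcal B)=\min_{\mathcal B'}\{g(\mathcal B')+d(\mathcal B,\mathcal B')\}$$

be its largest 1-Lipschitz minorant. This operation preserves order and does not increase uniform distances. By Lemma 1(c), $\psi\le g$ implies $\psi\le g^\flat\le g$.

We now prove, for each of the three terms $K$ in (4), that

$$\Pr[R_t>Cb_K(y)]\le e^{-y}\qquad\text{for all }y\ge1.\tag{6}$$

**Step 1: the number of breakpoints.** For fixed $\ell$ and $m$, the functions $\psi_{\ell,m,s}$ form a chain in $s$. If $m\le m'\le(1+\varepsilon)m$, Lemma 1(a) gives

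$$\psi_{\ell,m',s}\le\psi_{\ell,m,s}\le(1+\varepsilon)\psi_{\ell,m',s}\le\psi_{\ell,m',s}+\varepsilon.$$

Next let $m<m'=\varepsilon\bar z_\ell$. Take a minimizer $\boldsymbol\xi$ for $\psi_{\ell,m',s}$ and raise $m'$ of its slots. All remaining discounts are at most $v_\ell(m',\boldsymbol\xi)$, so again $\psi_{\ell,m',s}\le\psi_{\ell,m,s}\le\psi_{\ell,m',s}+\varepsilon$.

A grid of spacing $\varepsilon^2\bar z_\ell$ on $[\varepsilon\bar z_\ell,\bar z_\ell]$ now shows that the class $\Psi$ of all functions $\psi$ is $CL$-simple. Since $R_t\le Y_\Psi$ by Lemma 1(c), we obtain (6) with $K=L$.

**Step 2: the number of prices.** The possible discounts, including $0$ and $p_N$, divide $[0,\infty)$ into at most $N+1$ intervals $[a,b)$, where $b=\infty$ is allowed. For $s\in[a,b)$, define the nondecreasing function

$$\chi_s(y)=\min\{1,\ y/s,\ a/s+y/b\}.$$

Every slot of $\boldsymbol z^\ell$ with discount above $s$ has discount at least $b$. The fraction of such slots is thus at most $v_\ell(\bar z_\ell,\boldsymbol z^\ell)/b\le v(m)/b$. Raising them leaves only discounts of at most $a$. Together with Lemma 1(c), this gives

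$$\psi_{\ell,m,s}\le\big(\chi_s(v(m))\big)^\flat\le v(m)/s.$$

Hence $R_t\le Y_{\mathcal F}$, where $\mathcal F$ is the class of the middle terms.

If $s\ge a/\varepsilon$, then $\chi_s$ is uniformly within $\varepsilon$ of $\min\{1,y/b\}$. Otherwise, round $s$ down to a number $s'=a(1+j\varepsilon)$ with integer $0\le j\le\varepsilon^{-2}$. Then $\chi_s\le\chi_{s'}\le(1+\varepsilon)\chi_s$. Thus $CN\varepsilon^{-2}$ nondecreasing functions $\chi$ approximate all the $\chi_s$ within $\varepsilon$. For each of them, the functions $(\chi(v(m)))^\flat$ form a chain in $m$. So $\mathcal F$ is $CN$-simple, and (6) holds with $K=N$.

**Step 3: the number of jobs.** Put $\Lambda=(2+\mu\Omega)^{1/8}$ and $K=1+\log\bar z/\log\Lambda$. This $K$ is at most eight times the last term in (4), so it suffices to prove (6) for it. Define

$$\hat v(m)=\left(1+\frac1\Lambda\right)v(m)-\frac{v(m/\Lambda)}{2\Lambda},$$

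$$g_{m,s}=\min\left\{1,\frac{v(m)}s\right\},\qquad\hat g_{m,s}=\min\left\{g_{m,s},\ \frac{\hat v(m)}s+\frac1\Lambda\right\}.$$

Lemma 1(a) gives $v(m/\Lambda)\le\Lambda v(m)$, so $\hat v(m)\ge v(m)/2$. For $m\le1$, all these functions coincide with those for $m=1$.

Raise $m/\Lambda$ slots of $\boldsymbol z^\ell$. The slots that replace them among the best $m$ have discounts of at most $v_\ell(m,\boldsymbol z^\ell)$. By Lemma 1(b), the new average of the best $m$ discounts is at most $\hat v(m)$. The normalized distance moved is at most $1/\Lambda$. Therefore

$$\psi_{\ell,m,s}\le\hat g_{m,s}^\flat\le g_{m,s}^\flat\le v(m)/s.\tag{7}$$

Moreover,

$$v(m/\Lambda)\ge8s\quad\Longrightarrow\quad\hat g_{m,s}\le v(m)/s-1/\Lambda.\tag{8}$$

Indeed, if $v(m)\ge2s$, this follows from $\hat g_{m,s}\le1$. Otherwise, $\hat v(m)/s+1/\Lambda\le v(m)/s+(2-4+1)/\Lambda$.

Call $(m,s)$ *critical* if $\Pr[v(m/\Lambda)\ge8s]<\nu/\Lambda$. Let $\mathcal F$ consist of the functions $g_{m,s}^\flat$ for critical pairs, and let $\hat{\mathcal F}$ consist of all functions $\hat g_{m,s}^\flat$. By (7) and (8),

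$$R_t\le\max\{Y_{\mathcal F},\ Y_{\hat{\mathcal F}}-\nu/\Lambda^2\}.\tag{9}$$

We claim that $\hat{\mathcal F}$ is $CK\Lambda$-simple and that $\mathcal F$ is $CK$-simple.

For $m\le m'\le(1+\varepsilon/4)m$, Lemma 1(a) gives

$$0\le v(m)-v(m')\le\frac\varepsilon4v(m'),\qquad0\le v(m/\Lambda)-v(m'/\Lambda)\le\frac{\varepsilon\Lambda}4v(m').$$

Hence $|\hat v(m)-\hat v(m')|\le\varepsilon v(m')/2\le\varepsilon\hat v(m')$. It follows that replacing $m$ by $m'$ changes $g$ and $\hat g$ by at most $\varepsilon$. Both are monotone in $s$. A geometric grid on $[1,\bar z]$ thus covers each class by at most $2+8\varepsilon^{-1}\log\bar z\le CK\Lambda/\varepsilon$ chains. This proves the claim for $\hat{\mathcal F}$, and it supplies the cover of $\mathcal F$ when $\varepsilon\le1/\Lambda$.

For $\varepsilon>1/\Lambda$, cover $[1,\bar z]$ by at most $K$ blocks $[m_0,\Lambda m_0]$. In one block, let $s_0$ be the largest number with $\Pr[v(m_0)\ge s_0]\ge\nu/\Lambda$. The event $E=\{v(m_0)>s_0\}$ has probability below $\varepsilon\nu$. Since $v(m/\Lambda)\ge v(m_0)$ in the block, each of its critical pairs has $s>s_0/8$.

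Outside $E$ we have $v(m,\mathcal B)\le s_0$. The minimum defining $g_{m,s}^\flat(\mathcal B)$ may be restricted to those $\mathcal B'$ with $v(m,\mathcal B')\le v(m,\mathcal B)$. Consequently,

$$|g_{m,s}^\flat-g_{m,s'}^\flat|\le|s_0/s-s_0/s'|\qquad\text{outside }E.$$

Since $s_0/s<8$, at most $9/\varepsilon$ values of $s'$ suffice for accuracy $\varepsilon$. Each value gives a chain in $m$, with exceptional event $E$. This proves the claim.

By Lemma 2 and (9), with probability at least $1-2e^{-y}$,

$$R_t\le Cb_K(y)+\sqrt{\frac\nu\Omega}\left(C\sqrt{\log\Lambda}-\frac{\sqrt{\nu\Omega}}{\Lambda^2}\right)^+.$$

Because $\nu\Omega\ge\Lambda^8-2$, the last parenthesis is bounded above by an absolute constant. Replacing $y$ by $y+1$ proves (6).

**Step 4: averaging over periods.** Let $y=\log(1/\delta)$, and write $\nu_t$ for the value of $\nu$ in period $t$. Integrating (6) with $K=S$ gives

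$$\|R_t\|_{L^y}\le C\left(\sqrt{\nu_t(y+\log S)/\Omega}+y/\Omega\right).$$

The average of the $\nu_t$ is at most $2\mu$. By the inequalities of Minkowski, Jensen, and Markov, with probability at least $1-\delta$,

$$\frac1T\sum_tR_t\le C\left(\sqrt{\mu\log(S/\delta)/\Omega}+y/\Omega\right).$$

For the alternative bound, we use the independent coupling of Cheng et al. By Lemma 1(c), $\frac1T\sum_tR_t$ is at most the sample average of $\frac1T\sum_t\mathbb E_{\mathcal B'_t}d_t(\mathcal B_t,\mathcal B'_t)$. This variable lies in $[0,1]$ and has mean at most $\mu$. Bernstein's inequality bounds its sample average by $C(\mu+y/\Omega)$ with probability at least $1-\delta$.

Take the smaller of the two bounds and apply Proposition 1. The quantities $R_t$ do not depend on the target, so the conclusion holds for all targets at once. ∎

### A.3 Proof of Proposition 2

In an active scenario, the couriers are numbered in nondecreasing order of price, so the first $m$ couriers give an optimal assignment of $m$ jobs. Let $D_i=m_iv(m_i)$. The first $m_{i-1}$ couriers contribute at most $\sum_{j<i}A^j\le2A^{i-1}$ to $D_i$. Those among the first $m_i$ who bid $p_{i+1}$ contribute at most $A^{i-1}$. Hence

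$$\beta\zeta_iA^i\le D_i\le(\beta\zeta_i+3/A)A^i\qquad(i\in[H]).\tag{10}$$

In an inactive scenario, $D_i=0$. Contract $i$ has total cost $\tau_0+\theta A^i-D_i$ per period.

*An unlucky contract is infeasible.* By (10) and the bound on the number of active samples,

$$\hat{\mathbb E}D_i<A^i\,\frac{\beta(n^*-1)+\beta}\Omega=\theta A^i.$$

The empirical cost then exceeds $\tau$, which Proposition 1 excludes.

*A lucky contract $i$ is feasible with $k=A^i$.* Consider the breakpoint $\ell$ with $\bar z_\ell=m_i$. For every $\boldsymbol\xi\in\mathcal Z^\ell$, we have $v_\ell(m_i,\boldsymbol\xi)\ge A^{-i}\xi_i/m_i$. Therefore

$$\psi_{\ell,m_i,A^{-i}}\ \ge\ \min_{\boldsymbol\xi}\frac{\xi_i+|\xi_i-z_i^\ell|}{m_i}\ \ge\ \frac{z_i^\ell}{m_i}.\tag{11}$$

The last quantity is at least $\beta\zeta_i$, so its sample average is at least $\theta$. Placing all weight on this breakpoint in every period satisfies (3).

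*Hiring nobody is not optimal.* For $\boldsymbol x=\boldsymbol 0$, inequality (3) and $\psi\le1$ require $\bar z-k\le\tau_0$. Thus $k\ge A^{H+1}/2>A^H$.

The minimum in (1) is attained, because the feasible set is closed and all variables other than $k$ are bounded. Every optimal solution therefore signs a lucky contract $j$, and $\kappa_\tau\le A^j$. By (10), its true cost exceeds $\tau$ by $T(\theta A^j-\mathbb ED_j)\ge T\rho A^j$. ∎

### A.4 Proof of Theorem 2

Take $\alpha=1$, $q=1/A$, $n^*=\Omega$, and $\beta=(\lfloor\mu A^2\rfloor-1)/A^2$. Choose $A$ so large that $5/A<\varepsilon/2$ and $\beta A>3\Omega$. Then $\theta=\beta$ and

$$\rho\ge\beta-4/A\ge\mu-5/A>\mu-\varepsilon/2.$$

The flag $\zeta_j$ moves $\beta m_j$ couriers between prices $p_j$ and $p_{j+1}$. Two histograms of the first $m_i$ couriers thus differ by at most $\beta(m_i+m_{i-1})$ in each coordinate. The dispersion is at most $\beta(1+A^{-2})\le\mu$.

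Some level is lucky with probability $1-(1-A^{-\Omega})^H$, which is at least $1-\varepsilon$ for large $H$. Proposition 2 gives part 2.

For part 1, hiring nobody costs at most $\bar z-A^{H+1}=\tau_0-A^{H+1}/2$ per period in every scenario. By (10), any contract costs at least $\tau_0-3A^{H-1}$, which is strictly more. Hence the empirical model hires nobody, and $Z(\boldsymbol 0)<\tau$.

Inequality (11) also holds for $i=H+1$, and its right side is then at least $1/2$. So $\boldsymbol x=\boldsymbol 0$ is feasible with $k=A^{H+1}$, both in (1) and in the basic model.

Now suppose that contract $i$ is feasible in the basic model. Raising $m_i$ slots leaves discounts of at most $A^{-i-1}$, so (3) requires

$$\beta A^i\le k\,\hat{\mathbb E}\,\psi_{1,m_i,k/m_i}\le A^{i-1}+kA^{2i}/\bar z.$$

It follows that $k\ge(\beta A-1)A^{H+1}>A^{H+1}$. The basic model also hires nobody. This proves the theorem for finite $\mathcal X$ and any $T$.

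**Removing the constraints on plans.** Start from this instance with $T'$ periods, called the main periods. For $\lambda\in(0,1)$, replace its prices, target, and fees by

$$p_i=1-\lambda A^{-i},\qquad\tau_0=\bar z-\lambda A^{H+1}/2,\qquad\tau_0-m_i+\lambda\theta A^i.$$

The preceding arguments use only the nonnegativity of the discount of an empty slot. They therefore remain valid, with all savings and all bounds on fragilities and shortfalls multiplied by $\lambda$. Every price is at least $1-\lambda$. So is the wage $w_i$ per courier and period under contract $i$.

Introduce one shift for each variable of the system

$$\sum_{i=0}^Hy_i=1,\qquad y_i+y_i'=1,\qquad x_{ij}+y_i'=1\qquad(i\in[H],\ j\in[\bar z-m_i]).\tag{12}$$

For each of its $Q$ equations, add an auxiliary period covered by the shifts appearing in that equation. This period has $\bar z_t=1$, always has one job, and receives only the reserve bid. Every shift is paid $1/2$ for each auxiliary period it covers. The shift $x_{ij}$ also covers all main periods, for a further wage of $T'w_i$. Let $\mathcal X=\mathbb Z_+^I$, and set the target to $T'\tau_0+Q/2$.

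An auxiliary period with $u$ contracted couriers costs $u/2+(1-u)^+=(1+|u-1|)/2$. A main period costs at least $(1-\lambda)\bar z$ under any plan. If $\lambda<1/(2T'\bar z)$, a plan that violates (12) therefore exceeds the target in every scenario. It is infeasible in both robust models and is not optimal in the empirical model.

The nonnegative integer solutions of (12) correspond exactly to the original $H+1$ plans. For these solutions, the auxiliary periods add only the constant $Q/2$ to (3). They also add nothing to the sum defining the dispersion. Finally, $Q$ does not depend on $T'$. Choosing $T'$ so that $\rho T'/(T'+Q)>\mu-\varepsilon$, and then choosing $\lambda$, proves both parts with $T=T'+Q$. ∎

### A.5 Proof of Theorem 3

Put $n=\mu\Omega$. Since $n\ge\log(1/\delta)$, the term $\log(1/\delta)/\Omega$ in Theorem 1 is at most each term of the minimum. This gives the upper bound.

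For the lower bound, let $X$ be binomial with $n_0$ trials and success probability $\pi\le1/4$, and put $\sigma^2=n_0\pi(1-\pi)$. Slud (1977) shows that $\Pr[X\ge j]\ge1-\Phi((j-n_0\pi)/\sigma)$ for integers $j\in[n_0\pi,n_0]$, where $\Phi$ is the standard normal distribution function. With the standard estimate $1-\Phi(y)\ge e^{-y^2}/4$, we obtain

$$\Pr\left[X\ge\lfloor n_0\pi+y\sigma\rfloor\right]\ge\tfrac14e^{-y^2}\qquad\text{if }1\le y\sigma\le(1-\pi)n_0.\tag{13}$$

**Dependence on $\delta$.** Take one price, equal to $1$, with $\bar z_t=L_t=1$ and $\mathcal X=\{\boldsymbol 0\}$. With probability $\pi=\mu/4$ no period has a job, and otherwise every period has one. The dispersion is at most $\mu$.

Use $n_0=\Omega$ and $y=\frac12\sqrt{\log(1/\delta)}$. Then $\sigma^2\in[3n/16,n/4]$ and $2\le y\sigma\le\Omega/4$. Put $j=\lfloor\Omega\pi+y\sigma\rfloor$ and $\tau=T(1-j/\Omega)$. By (13), at least $j$ samples have no jobs with probability at least $\delta^{1/4}/4>\delta$.

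On this event, (3) holds with $k=1$, because $\psi_{1,1,1}$ is the indicator of having no job. Thus $\kappa_\tau\le1$. The shortfall per period is $j/\Omega-\pi\ge y\sigma/(2\Omega)$. Hence

$$r^*\ge\tfrac1{10}\sqrt{\mu\log(1/\delta)/\Omega}.\tag{14}$$

This proves the theorem when $\log S\le402$.

**Dependence on $S$.** Suppose that $\log S>402$. In the family of Section 4, take $H=\lfloor(S-5)/4\rfloor$, $\alpha=\mu/2$, $\beta=1/2$, and $q=1/4$. Let $A$ be the smallest even integer above $6n$.

The instance has $H+1\le L$ breakpoints and $H+2\le N$ prices. Its number of jobs is $A^{2H+2}\le(2+n)^{4H+4}\le(2+n)^{S-1}$, which is within the allowed bound by (4). Two inactive scenarios have distance zero, so the dispersion is at most $2\alpha=\mu$.

Put $b=\min\{n,\log H\}\ge400$ and

$$n_0=\lceil n/2-2\sqrt n\rceil,\qquad\sigma^2=3n_0/16,\qquad y=\sqrt b/2,\qquad n^*=\lfloor n_0/4+y\sigma\rfloor.$$

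Then $n/4\le n_0\le n$ and $\sqrt{nb}/10\le y\sigma\le n_0/2$.

By Chebyshev's inequality, the number of active samples lies in $[n_0,n]$ with probability at least $7/8$. It is then below $\beta A/3$. Conditional on any such set of active samples, the levels are independent. By (13), each is lucky with probability at least $H^{-1/4}/4$. The probability that none is lucky is at most $\exp(-H^{3/4}/4)\le1/8$.

Proposition 2 therefore applies with probability at least $3/4>\delta$, and

$$\rho\ge\frac{n^*-n/8-1/2}{2\Omega}\ge\frac{\sqrt{nb}/10-\sqrt n/2-3/2}{2\Omega}\ge\frac{\sqrt{nb}}{40\Omega}.$$

Since $\log H\ge\frac12\log S$, we conclude that

$$r^*\ge c\min\left\{\mu,\sqrt{\mu\log S/\Omega}\right\}.$$

Combining this bound with (14) completes the proof. ∎
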